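# Optimal Rates for Learning Hyperbolic Embeddings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic spaces represent hierarchies much more accurately than Euclidean ones, provided the embedding may use a ball of large radius $R$. How much data this freedom costs has remained open. The published generalization bounds either grow exponentially with $R$, or apply to all metric spaces, where a number of observations quadratic in the number of entities is necessary. For bounded losses that are Lipschitz in the distances, we determine the minimax excess risk up to a constant factor, simultaneously in the number of entities, dimension, radius, curvature, margin and sample size. Beyond the curvature scale, the radius costs only an additive $\log R$ per entity, and for margin losses it costs nothing. We then give a polynomial-time online link predictor that competes with the best hyperbolic embedding of any dimension and radius, with a regret that adapts to the frequency of each entity. Finally, we show that an exponential cost is unavoidable on the manifold of positive definite matrices, although its curvature is bounded as well.

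## 1 Introduction

Learning representations of symbolic data from noisy relations is a basic task in machine learning. One places $n$ entities in a metric space so that their distances explain some observed links or comparisons, and then uses these distances to predict the others. For hierarchical data, hyperbolic space has become a standard choice (Krioukov et al., 2010; Nickel & Kiela, 2017), since it contains every finite tree with arbitrarily small distortion (Sarkar, 2011).

This expressiveness comes from the exponential growth of hyperbolic balls, and one may fear that it causes overfitting. Indeed, the first generalization bounds (Suzuki et al., 2021a;b) are exponential in the radius $R$ of the embedding. Suzuki et al. (2023) obtained bounds polynomial in $R$, but these hold in every metric space, and at that level of generality one needs of the order of $n^2$ observations. To our knowledge, the true dependence on the radius and the curvature was not known.

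**Our contributions.** We ***(i)*** determine the minimax rate of learning hyperbolic embeddings up to a constant factor, with no assumption on the data distribution, and ***(ii)*** remove the radius altogether for the margin losses of link prediction and ordinal embedding. We then ***(iii)*** give a polynomial-time online algorithm whose regret involves neither the radius nor the dimension, and ***(iv)*** show that such results cannot follow from curvature bounds alone.

For unit margin, and when $n$ and the dimension are large enough, the number of examples needed to reach a small excess risk $\varepsilon$ is $n/\varepsilon^2$ times the following quantity.

| Ball of radius $R\geq 2$ in | Cost per entity |
|---|---|
| Euclidean space | $\Theta(R^2)$ |
| hyperbolic space of curvature $-1$ | $\Theta(\log R)$ |
| the same, for margin losses | $\Theta(1)$ |
| positive definite matrices | $\Omega(e^{R-\sqrt{2R}})$ |

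**A motivating regime.** Relational data sets are typically sparse. The WordNet noun hierarchy used by Nickel & Kiela (2017) has about $8\cdot10^4$ entities and fewer than ten relations per entity, while accurate embeddings of deep trees require a large radius. A relevant theory should therefore be linear in $n$ and nearly insensitive to $R$. It should also charge less for entities that are seldom observed.

## 2 Preliminaries and notations

### 2.1 Hyperbolic geometry

We write $\mathbb H^D_\kappa$ for the $D$-dimensional hyperbolic space of curvature $-\kappa$, with $\mathbb H^D_0=\mathbb R^D$. The Euclidean norm is denoted by $|\cdot|$.

**Half-space model.** For $\kappa=1$, a point is a vector $x=(\bar x,h)\in\mathbb R^{D-1}\times(0,\infty)$. The distance $d_{ij}$ between $x_i$ and $x_j$ is given by
$$\sigma(d_{ij})=\frac{|x_i-x_j|}{\sqrt{h_ih_j}},\qquad\text{where }\sigma(d):=2\sinh(d/2).\tag{1}$$
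Given $n$ points, set $p_i:=(\bar x_i,h_ie_i)\in\mathbb R^{D-1+n}$, where $(e_i)$ is the canonical basis of $\mathbb R^n$. Since $2\cosh d=2+\sigma(d)^2$, we also have, for $i\ne j$,
$$2\cosh d_{ij}=\frac{|p_i-p_j|^2}{h_ih_j}.\tag{2}$$
We will use the decomposition
$$d=u(d)-\delta(d),\qquad u(d):=\log(2\cosh d),\qquad \delta(d):=\log(1+e^{-2d})\in(0,1).\tag{3}$$

### 2.2 Learning an embedding

**Examples.** An *embedding* is a tuple $x=(x_1,\dots,x_n)$ of points in a fixed closed ball of radius $R$. An *example* consists of $q$ pairs of distinct entities and of a loss $\ell:\mathbb R^q\to[0,1]$, which is $1/\gamma$-Lipschitz and encodes the label. The embedding pays $\ell$ evaluated at its $q$ distances. We call $\gamma$ the *margin*. The integer $q$ is fixed: it is $1$ for link prediction and $2$ for ordinal embedding.

**Margin losses.** These are the losses of the form $\psi(d_{ij}-\tau)$ or $\psi(d_{ij}-d_{kl}-\tau)$, where $\psi:\mathbb R\to[0,1]$ is $1/\gamma$-Lipschitz and constant on each of $(-\infty,-\gamma]$ and $[\gamma,\infty)$. The ramp loss is the main instance. Both $\psi$ and $\tau$ may depend on the example.

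**Minimax risk.** A learner receives $m$ independent examples from an unknown distribution and outputs a matrix $\hat d$ of predicted distances. Write $L$ for the expected loss and $\hat L$ for the empirical one. The minimax excess risk is
$$\mathcal E:=\inf_{\text{learners}}\ \sup_{\text{distributions}}\ \Big(\mathbb E\,L(\hat d)-\inf_x L(x)\Big).$$
Our lower bounds do not require $\hat d$ to come from an embedding. Our upper bounds are bounds on $\mathbb E\sup_x(L(x)-\hat L(x))$, so they are achieved by empirical risk minimization.

### 2.3 Gaussian complexity, pseudo-dimension, max-norm

For $v\in\mathbb R^M$, let $\|v\|_p:=(\frac1M\sum_t|v_t|^p)^{1/p}$. The *Gaussian complexity* of $\mathcal A\subset\mathbb R^M$ is
$$G(\mathcal A):=\mathbb E\sup_{v\in\mathcal A}\frac1M\sum_t\xi_tv_t,$$
where the $\xi_t$ are independent standard Gaussians. The *pseudo-dimension* of $\mathcal A$ is the maximum, over $w\in\mathbb R^M$, of the VC dimension of the family of sets $\{t:v_t>w_t\}$, $v\in\mathcal A$.

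The *max-norm* $\|S\|_{\max}$ of a matrix is the least value of $\max_{i,j}|a_i||b_j|$ over all factorizations $S_{ij}=\langle a_i,b_j\rangle$. The standard facts that we use are stated in appendix E. Throughout, $Z$ and $Z'$ are independent standard Gaussian scalars.

## 3 The capacity of hyperbolic distances

### 3.1 The difficulty of removing both the dimension and the radius

**Linearization.** The usual route to a dimension-free bound is to express the predictions through a Gram matrix (Srebro & Shraibman, 2005; Jain et al., 2016). In hyperbolic space, the natural Gram matrix has entries $\cosh d_{ij}$, which can be of order $e^{2R}$. One can do better, because hyperbolic distances are squared Hilbertian distances (Faraut & Harzallah, 1974). This gives $\|(d_{ij})\|_{\max}=O(R)$, and a cost per entity of $R^2/\gamma^2$. However, an argument that only uses the Lipschitz constant of the loss must pay for the whole range of the distances, and cannot go further.

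**A tempting solution.** Counting parameters gives a cost per entity of $D\log(2R/\gamma)$. One could therefore reduce the dimension first, by a random projection (Benjamini & Makarychev, 2009). But the target dimension grows with the required accuracy, and it still multiplies $\log(2R/\gamma)$. We will see that the two contributions should be added instead.

### 3.2 Distances are locally averages of planar quantities

We project on a *single* Gaussian direction $\omega$, and make no attempt to preserve distances. By Eq. (1),
$$A_{ij}:=2\log\Big(1+\frac{|\langle\omega,x_i-x_j\rangle|}{\sqrt{h_ih_j}}\Big)\quad\text{has the law of}\quad 2\log\big(1+|Z|\,\sigma(d_{ij})\big).\tag{4}$$
The random matrix $A$ has three useful properties.

- It depends on only two numbers per entity, $\langle\omega,x_i\rangle$ and $h_i$.
- Its expectation determines $d_{ij}$ exactly, through a Lipschitz map.
- Its fluctuations are of order $\min\{R,1\}$, because the logarithm turns multiplicative noise into additive noise.

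A single realization of $A$ therefore locates the distance matrix up to the curvature scale. This splits the embeddings into $\exp(O(n\log(2R/\gamma)))$ cells. Within a cell, $\mathbb EA$ is an average of *nearby* members of a class with $2n$ parameters, and averaging does not increase Gaussian complexity. We use the Lipschitz constant of the loss only within cells, and its boundedness across cells.

## 4 Statistical and online guarantees

**Assumptions and notations.** We assume $n,D\ge2$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide positive constants that depend only on $q$. Define
$$\bar D:=\min\{D,n\},\qquad \Delta:=\frac{\min\{R,\kappa^{-1/2}\}}{\gamma},\qquad \mathcal K:=\log\frac{2R}{\gamma}+\bar D\log\Big(1+\frac{\Delta^2}{\bar D}\Big).$$

**Theorem 1 (Minimax rate).** *For all $\kappa\ge0$, $R\ge\gamma$ and $m\ge1$, embeddings in a ball of radius $R$ of $\mathbb H^D_\kappa$ satisfy*
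$$\mathcal E\asymp\min\Big\{1,\sqrt{\frac{n\mathcal K}{m}}\Big\}.$$

*Proof.* See appendix A. ∎

**Theorem 2 (Margin losses).** *Let $\kappa>0$ and $R=\infty$, so that $\Delta=1/(\gamma\sqrt\kappa)$. If all losses are margin losses, then in every dimension*
$$\mathcal E\lesssim\min\Big\{1,(1+\Delta)\sqrt{\frac nm}\Big\}.$$
*This is tight up to a constant factor whenever $\bar D\ge\Delta^2$.*

*Proof.* See appendix B. ∎

Minimizing the empirical risk over embeddings is a non-convex problem. For link prediction, we can compete with its global optimum without solving it, even on adversarial data.

At round $t$, the learner sees a pair $i_t\neq j_t$ and outputs a score $s_t\in\mathbb R$. It then observes $y_t\in\{\pm1\}$ and pays $\ell(y_ts_t)$. Here $\ell$ is convex, non-increasing and $1$-Lipschitz, with $0\le\ell(z)\le e^{-z}$, as are the hinge and logistic losses. An embedding $x$ with threshold $\tau$ predicts the score $(\tau-d_{ij})/\gamma$. For the logistic loss, this is the Fermi–Dirac model of Krioukov et al. (2010).

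Let $\mathcal X$ be the set of positive semidefinite $2n\times2n$ matrices with unit diagonal. For $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_{2n})$, define
$$\Psi_\Lambda(X):=\operatorname{tr}\Lambda^{1/2}-\operatorname{tr}\big(\Lambda^{1/2}X\Lambda^{1/2}\big)^{1/2}.$$

> **Algorithm 1.** Require $B>0$. Set $\Lambda=I$. For $t=1,\dots,T$:
> 1. Receive $(i_t,j_t)$. Set $a_t=i_t$ and $b_t=n+j_t$. Increase $\lambda_{a_t}$ and $\lambda_{b_t}$ by $1$.
> 2. Compute $X^t\in\arg\min_{X\in\mathcal X}\ \sum_{k<t}g_kX_{a_kb_k}+\Psi_\Lambda(X)$.
> 3. Predict $s_t=B\,X^t_{a_tb_t}$ and observe $y_t$.
> 4. Let $g_t\in[-1,1]$ be a subgradient of $s\mapsto\ell(y_ts)$ at $s_t$.

**Theorem 3 (Regret of Algorithm 1).** *Let $\kappa>0$, $T\ge2$ and $B=C\big(1+\frac1{\gamma\sqrt\kappa}\big)\log^3(2n)\log T$, for a large enough universal constant $C$. Let $T_i$ be the number of rounds involving entity $i$. Then for every sequence of examples, every dimension $D$, every $x\in(\mathbb H^D_\kappa)^n$ and every $\tau\in\mathbb R$,*
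$$\sum_{t=1}^T\ell(y_ts_t)-\sum_{t=1}^T\ell\Big(y_t\,\frac{\tau-d_{i_tj_t}}{\gamma}\Big)\lesssim B\sum_{i=1}^n\sqrt{T_i}.$$
*The algorithm can be implemented in polynomial time.*

*Proof.* See appendix C. ∎

**The role of curvature.** The quantity $\mathcal K$ is non-increasing in $\kappa$. At equal dimension, radius and margin, a hyperbolic embedding is therefore never harder to estimate than a Euclidean one, up to a constant. In high dimension, $\mathcal K\asymp\log(2R/\gamma)+\Delta^2$. The Euclidean cost $R^2/\gamma^2$ thus stops growing once $R$ reaches the curvature scale $\kappa^{-1/2}$.

**The role of the loss.** The term $\log(2R/\gamma)$ is necessary only because a general Lipschitz loss can oscillate, and thereby test many bits of a single distance. Theorem 2 shows that it disappears for margin losses.

**The benefit of one rate per entity.** We always have $\sum_i\sqrt{T_i}\le\sqrt{2nT}$. For the hinge loss, the resulting worst-case bound is optimal up to logarithmic factors (see appendix C). Unbalanced data give better bounds: under Zipf's law $T_i\propto1/i$, the sum is $O(\sqrt{nT/\log n})$, and for $T_i\propto 1/i^2$ it is $O(\sqrt T\log n)$.

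## 5 Positive definite matrices

Matrix manifolds have been proposed as more flexible embedding spaces (Cruceru et al., 2021). Consider the $D\times D$ positive definite matrices with the affine-invariant distance $d(P,Q)=\|\log(Q^{-1/2}PQ^{-1/2})\|_F$. This is a symmetric space with sectional curvatures in $[-1/2,0]$. One might expect it to behave somewhere between Euclidean and hyperbolic space, but it is exponentially more costly than both.

**Theorem 4 (Exponential cost).** *Let $R\ge2\gamma$. For embeddings in a ball of radius $R$ of this manifold, even with margin losses on single pairs,*
$$\mathcal E\gtrsim\min\Bigg\{1,\sqrt{\frac{n\,\min\{\bar D,\ e^{R-\sqrt{2R\gamma}}\}}{m}}\Bigg\}.$$

*Proof.* See appendix D. ∎

The reason is that large hyperbolic distances detect with exponential precision whether two directions are *equal*, whereas large matrix distances can also detect whether they are *orthogonal*. Patterns of equality are partitions, while patterns of orthogonality can be arbitrary bipartite graphs.

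## 6 Related work

The closest works are those of Suzuki et al. (2021a;b; 2023). The first of them assumes uniformly sampled comparisons and works with the Lorentz Gram matrix, so it treats the loss as a Lipschitz function of $\cosh d$. At large distances this is a weaker requirement than ours. Our results concern losses that are Lipschitz in the distance itself. The 2023 paper also proves faster rates under additional assumptions, which we do not study. Rawal & Vishwanath (2026) obtain minimax rates for a different problem, the prediction of hierarchical labels from a representation of a tree. In Euclidean space, Jain et al. (2016) bound the risk of ordinal embedding, and Alon et al. (2024) study the zero-one loss by counting sign patterns.

Our statistical proofs combine several known ideas. Random projections were used for margin bounds by Arriaga & Vempala (1999), and in the half-space model by Benjamini & Makarychev (2009). Convex hulls of VC classes are central to the analysis of voting methods (Koltchinskii & Panchenko, 2002). Both terms of $\mathcal K$ have relatives in metric compression: see Alon & Klartag (2017) for the second one, and Indyk & Wagner (2017) for a doubly logarithmic dependence on the aspect ratio.

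Online prediction through semidefinite relaxations is due to Hazan et al. (2012) and Christiano (2014), and the matrix square-root regularizer appears in Allen-Zhu et al. (2015). Adaptive rates were introduced per coordinate (Duchi et al., 2011; McMahan & Streeter, 2010), and extended to the factors of a product of manifolds by Bécigneul & Ganea (2019). The guarantees of the latter require geodesic convexity, which link prediction losses lack. Algorithm 1 also uses one rate per factor, here of a product of spheres, but applies it to the Gram matrix.

## 7 Conclusion

We determined the sample complexity of learning hyperbolic embeddings up to a constant factor. Negative curvature caps the Euclidean cost of a large radius, whereas positive definite matrices make that cost exponential. For link prediction, a polynomial-time algorithm competes with all hyperbolic embeddings at once. This algorithm outputs scores rather than an embedding, and we have not optimized its logarithmic factors. The exact rates for products of hyperbolic spaces and for matrix manifolds remain open.

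## A Proof of Theorem 1

When $\kappa>0$, multiplying all distances, $R$ and $\gamma$ by $\sqrt\kappa$ reduces to $\kappa=1$. We assume this in appendices A to C. The case $\kappa=0$ of Theorem 1 follows by letting $\kappa\to0$: in normal coordinates, distances on the ball converge uniformly to Euclidean ones, and hence so do all losses.

Set $r:=\min\{R,1\}$, so that $\Delta=r/\gamma$. We start with a bound on averages of nearby elements of a small class.

**Lemma 5 (Local averages).** *Let $\mathcal A\subset\mathbb R^M$ have pseudo-dimension at most $V$, with $V\ge1$, and let $w\in\mathbb R^M$ and $\rho>0$. Let $\mathcal H$ be the set of all vectors $\mathbb EA$, where $A$ is a random element of $\mathcal A$ with $\mathbb E\|A-w\|_4^4\le\rho^4$. Then $G(\mathcal H)\lesssim\rho\sqrt{V/M}$.*

*Proof.* For $S\subset[M]$, write $\mu(S)=|S|/M$ and $\xi(S)=\frac1M\sum_{t\in S}\xi_t$. For a family $\mathcal S$ of VC dimension at most $V$, define
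$$W(\mathcal S):=\sup_{S\in\mathcal S}\frac{|\xi(S)|}{\mu(S)^{1/3}},\qquad\text{with } 0/0=0.$$
Lemma 12(b) and Dudley's bound give, for every integer $k\ge0$,
$$\mathbb E\sup_{S\in\mathcal S,\ \mu(S)\le2^{-k}}|\xi(S)|\lesssim\sqrt{\frac VM}\int_0^{2^{-k/2}}\!\!\sqrt{\log(2/s)}\,ds\lesssim2^{-k/2}\sqrt{\frac{(k+1)V}M}.$$
Multiplying by $2^{(k+1)/3}$ and summing over $k$ yields $\mathbb EW(\mathcal S)\lesssim\sqrt{V/M}$.

For $s>0$ and $v\in\mathcal A$, let $S_s^+(v)=\{t:v_t>w_t+s\}$ and $S_s^-(v)=\{t:v_t\le w_t-s\}$. As $v$ varies, these sets form two families $\mathcal S_s^\pm$ of VC dimension at most $V$. Moreover,
$$\frac1M\sum_t\xi_t(v_t-w_t)=\int_0^\infty\big(\xi(S_s^+(v))-\xi(S_s^-(v))\big)\,ds.$$
For $A$ as in the statement, Markov's inequality gives $\mathbb E_A\,\mu(S_s^\pm(A))\le\min\{1,(\rho/s)^4\}$. Hence, by Jensen's inequality and for every $\xi$,
$$\frac1M\sum_t\xi_t(\mathbb EA_t-w_t)\le\int_0^\infty\big(W(\mathcal S_s^+)+W(\mathcal S_s^-)\big)\min\{1,(\rho/s)^{4/3}\}\,ds.$$
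The right-hand side does not depend on $A$, and its expectation is $\lesssim\rho\sqrt{V/M}$. ∎

Now fix a list of $M$ pairs, and let $\mathcal D\subset[0,2R]^M$ be the set of their distance vectors over all embeddings.

**Lemma 6 (Cells).** *For every $\rho\in[r,R]$, the set $\mathcal D$ is a union of $N$ cells, with $\log N\lesssim n\log(2R/\rho)$, each of which has Gaussian complexity $\lesssim\rho\sqrt{n/M}$.*

*Proof.* Let $\mathcal A\subset\mathbb R^M$ consist of the vectors with entries $2\log(1+|z_i-z_j|/\sqrt{h_ih_j})$, for $z\in\mathbb R^n$ and $h\in(0,\infty)^n$. Comparing such an entry with a threshold is either trivial or an inequality $(z_i-z_j)^2>\theta h_ih_j$. By lemma 12(a), $\mathcal A$ has pseudo-dimension $\lesssim n$.

Given an embedding with distance vector $d$, Eq. (4) defines a random $A\in\mathcal A$ with $\mathbb EA_t=a(d_t)$, where
$$a(s):=2\,\mathbb E\log(1+|Z|\sigma(s)).$$
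By Jensen's inequality and $\sigma(s)\le e^s-1$, we have $0\le a(s)\le2s$, so $\mathbb EA\in[0,4R]^M$. Since $1+\sigma(s)\le3\cosh(s/2)$, we also have
$$a'(s)=2\cosh(s/2)\,\mathbb E\frac{|Z|}{1+|Z|\sigma(s)}\ge\frac{2\cosh(s/2)\,\mathbb P(|Z|\ge1)}{1+\sigma(s)}\ge\frac15.\tag{5}$$

Next, for $z>0$ and $\sigma\geq 0$,
$$|\log(1+z\sigma)-\log(1+\sigma)|\le\min\{|\log z|,\ \sigma|z-1|\}.$$
If $R\ge1$, we use the first bound. If $R<1$, we use the second one together with $\sigma(d_t)\le3R$. In both cases $\mathbb E\|A-\mathbb EA\|_4^4\le(C_0r)^4$, for a universal constant $C_0$.

In particular, some realization of $A$ is within $C_0r$ of $\mathbb EA$ in $\|\cdot\|_4$. This remains true after clipping its entries to $[0,4R]$. By lemma 12(b), the clipped class has a $\rho$-cover in $\|\cdot\|_4$ whose size $N$ satisfies the stated bound. Assign each embedding to a center $w$ of this cover such that $\|\mathbb EA-w\|_4\le(C_0+1)\rho$. This defines the cells.

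Within the cell of $w$, Minkowski's inequality gives $\mathbb E\|A-w\|_4^4\le((2C_0+1)\rho)^4$. By lemma 5, the corresponding vectors $\mathbb EA$ have Gaussian complexity $\lesssim\rho\sqrt{n/M}$. By Eq. (5), $d$ is a $5$-Lipschitz function of $\mathbb EA$, and we conclude by contraction. ∎

**Upper bound.** Fix a sample, and take for the list its $M=qm$ pairs. Let $\Phi:\mathbb R^M\to[0,1]^m$ map distances to losses. This map is $1/\gamma$-Lipschitz for $|\cdot|$. By lemma 11(a), it suffices to prove that $G(\Phi(\mathcal D))\lesssim\sqrt{n\mathcal K/m}$. Apply lemma 6 with $\rho=\max\{r,\gamma\}$, so that $\log N\lesssim n\mathcal K$.

*Case $\Delta^2\le\bar D$.* By contraction, the image of each cell has Gaussian complexity $\lesssim\max\{1,\Delta\}\sqrt{n/m}$. In this case $\max\{1,\Delta^2\}\lesssim\mathcal K$, so the union bound of lemma 11(d) concludes.

*Case $\Delta^2>\bar D$.* Here $\rho=r$. Let $s:=r/\sqrt{\bar D}$, which exceeds $\gamma$. By Sudakov's inequality, each cell is covered by $\exp(O(n\bar D))$ balls of radius $s$ in $\|\cdot\|_2$. The total number of balls is thus $\exp(O(n\mathcal K))$. By lemma 11(d), it remains to treat the part $\mathcal D'$ of $\mathcal D$ that lies in one ball, with center $w$.

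Any $n$ points lie in an isometric copy of $\mathbb H^{\bar D}_1$. By Eq. (1) and lemma 12(a), $\mathcal D$ therefore has pseudo-dimension $\lesssim n\bar D$.

Let $\varepsilon\in(0,1]$, and clip each $v\in\mathcal D'$ to the box $w+[-s/\varepsilon,s/\varepsilon]^M$. This modifies at most $\varepsilon^2M$ entries. Since the losses lie in $[0,1]$, it moves $\Phi(v)$ by at most $\sqrt q\,\varepsilon$ in $\|\cdot\|_2$. Then cover the clipped vectors at radius $\varepsilon\gamma$, using lemma 12(b). We obtain a $2\sqrt q\,\varepsilon$-cover of $\Phi(\mathcal D')$, of log-size $\lesssim n\bar D\log(4s/(\gamma\varepsilon^2))$. Dudley's bound gives
$$G(\Phi(\mathcal D'))\lesssim\sqrt{\frac{n\bar D\log(2s/\gamma)}m}\le\sqrt{\frac{n\bar D\log(1+\Delta^2/\bar D)}m},$$
because $2s/\gamma\le1+s^2/\gamma^2=1+\Delta^2/\bar D$. This proves the upper bound.

**Lower bound.** We say that a class of embeddings *contains a box* of dimension $N$ and side $\rho$ if there are $N$ distinct pairs and an interval $J$ of length $\rho$ such that every vector of $J^N$ is realized as the distances of these pairs.

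**Lemma 7 (Boxes).** *In any metric space, if the embeddings contain a box of dimension $N$ and side $\rho\ge\gamma/3$, then*
$$\mathcal E\gtrsim\min\Big\{1,\sqrt{N\log(1+3\rho/\gamma)/m}\Big\}.$$
*With margin losses on single pairs only, $\mathcal E\gtrsim\min\{1,\sqrt{N/m}\}$.*

*Proof.* Let $\beta=\lfloor\log_2(1+3\rho/\gamma)\rfloor\ge1$. Choose $2^\beta$ points of $J$ spaced $\gamma/3$ apart, and index them by $\{0,1\}^\beta$. For $k\le\beta$, let $\varphi_k:\mathbb R\to[0,1]$ interpolate the $k$-th bit linearly between these points, and be constant beyond the extreme ones. The losses $\varphi_k/3$ and $(1-\varphi_k)/3$ are $1/\gamma$-Lipschitz. We attach them to the labels $0$ and $1$ respectively.

A matrix $\hat d$ now defines a randomized binary classifier on the $V=N\beta$ instances $(ij,k)$: it predicts $1$ with probability $\varphi_k(\hat d_{ij})$. Its loss is one third of its error probability. Moreover, all $2^V$ deterministic classifiers are realized by embeddings. Lemma 13 gives the first claim. For the second, take $\beta=1$, in which case the losses are margin losses. ∎

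We exhibit two boxes. For the *radial box*, put $x_1$ at the center of the ball. The distances $d_{1j}$, $j\geq 2$, are then arbitrary in $[0,R]$. Lemma 7 gives the lower bound with $\log(2R/\gamma)$ in place of $\mathcal K$. This suffices when $\Delta<1$, because the second term of $\mathcal K$ is at most $\Delta^2$.

For the *angular box*, let $1\le k\le\min\{D-1,n/2\}$. Put the first $k$ entities at distance $r$ from the center, in the directions $e_1,\dots,e_k$. Put each other entity at distance $r$, in a unit direction $\theta\in\mathbb R^{k+1}$ of its own. The coordinates $\theta_1,\dots,\theta_k$ can be chosen freely in $[0,k^{-1/2}]$. By the hyperbolic law of cosines, the distance $d$ from this entity to entity $j\le k$ satisfies
$$\cosh d=\cosh^2r-\theta_j\sinh^2r.$$
Since $d\le2r$ and $r\le 1$, we get
$$\Big|\frac{\partial d}{\partial\theta_j}\Big|\ge\frac{\sinh^2r}{\sinh 2r}=\frac{\tanh r}2\ge\frac r3.$$
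We obtain a box of dimension $k(n-k)\ge kn/2$ and side $r/(3\sqrt k)$.

When $\Delta\ge1$, take $k=\min\{D-1,\lfloor n/2\rfloor,\lfloor\Delta^2\rfloor\}$, so that the side is at least $\gamma/3$. Either $k\ge\Delta^2/2$, or $\bar D/3\le k\le\bar D$. In both cases,
$$k\log(1+\Delta/\sqrt k)\ge\tfrac k2\log(1+\Delta^2/k)\gtrsim\bar D\log(1+\Delta^2/\bar D).$$
Applying lemma 7 to the better of the two boxes proves Theorem 1. ∎

**Remark.** In a product of $K$ hyperbolic spaces, with parameters $\Delta_1,\dots,\Delta_K$, one can intersect the cells of the factors. The product distance is a $1$-Lipschitz function of the $K$ distances. Contraction and the union bound then give
$$\mathcal E\lesssim\Big(\sqrt{K\log(2R/\gamma)}+\sum_{k=1}^K(1+\Delta_k)\Big)\sqrt{n/m}.$$
We do not claim that the dependence on $K$ is optimal.

## B Proof of Theorem 2

Fix a sample. By Eq. (3), the loss of an example can be written $\psi(v-\delta_1+\delta_2)$, where
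$$v=u(d_{ij})-u(d_{kl})-\tau,\qquad\delta_1=\delta(d_{ij}),\qquad\delta_2=\delta(d_{kl}).$$
For a single pair, the terms involving $kl$ are omitted. Since $|\delta_1-\delta_2|<1$, clipping $v$ to $[-\gamma-1,\gamma+1]$ does not change the loss. We recover the clipped $v$, as well as $\delta_1$ and $\delta_2$, from three probabilities.

Let $U$ be uniform on $[-\gamma-2,\gamma+2]$, and define
$$F(v):=\mathbb P\big(v+\log(Z^2/Z'^2)>U\big).$$
The function $F$ is increasing. For $|v|\le\gamma+1$,
$$F'(v)\ge\frac{\mathbb P(|\log(Z^2/Z'^2)|\le1)}{2\gamma+4}.$$
Hence the clipped $v$ is an $O(1+\gamma)$-Lipschitz function of $F(v)$.

Let $z_i=\langle\omega,p_i\rangle$ and $z'_i=\langle\omega',p_i\rangle$, for independent standard Gaussian vectors $\omega,\omega'$. By Eq. (2), $F(v)$ is the probability that
$$(z_i-z_j)^2h_kh_l>e^\tau e^U(z'_k-z'_l)^2h_ih_j.$$
For a single pair, it is the probability that $(z_i-z_j)^2>e^\tau e^UZ'^2h_ih_j$. These are polynomial inequalities of degree at most $5$ in the $3n+2$ variables $(z,z',h,e^U,Z')$, which we share among all examples. By lemma 12(a), the vector of the $m$ values $F(v)$ therefore lies in the convex hull of the indicator vectors of a family of VC dimension $\lesssim n$. By lemma 12(b) and Dudley's bound, this hull has Gaussian complexity $\lesssim\sqrt{n/m}$.

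Similarly, by Eq. (1),
$$\tfrac2\pi\arctan\sigma(d_{ij})=\mathbb P\big(\langle\omega,x_i-x_j\rangle^2>Z'^2h_ih_j\big).$$
So the vector of these values over the first pairs of the examples lies in a set of Gaussian complexity $\lesssim\sqrt{n/m}$, and the same holds for the second pairs. Furthermore,
$$\frac{\partial}{\partial d}\arctan\sigma(d)=\frac{\cosh(d/2)}{1+4\sinh^2(d/2)}\ge\frac{e^{-d/2}}4,\qquad|\delta'(d)|\le2e^{-2d}.$$
Thus $\delta(d)$ is an $8$-Lipschitz function of $\arctan\sigma(d)$.

Each loss is therefore an $O(1+1/\gamma)$-Lipschitz function of its three probabilities. By contraction, the loss vectors have Gaussian complexity $\lesssim(1+1/\gamma)\sqrt{n/m}$. Lemma 11(a) gives the upper bound.

For the lower bound, apply the second part of lemma 7 to the two boxes of appendix A. The radial box has dimension $n-1$. If $1\le\Delta^2\le\bar D$, the angular box has dimension at least $n\Delta^2/6$. ∎

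## C Proof of Theorem 3

We first show that hyperbolic scores can be replaced by a matrix of small max-norm, and then bound the regret against such matrices. We freely use lemma 14.

**Lemma 8 (Weighted Laplace kernels).** *For $z\in\mathbb R^n$ and $w\in(0,\infty)^n$, the matrix $K_{ij}=\exp(-w_iw_j|z_i-z_j|)$ satisfies $\|K\|_{\max}\lesssim\log^3(2n)$.*

*Proof.* Let $k=\lceil\log_2(2n)\rceil$. First consider a comparison matrix $\mathbf 1[\alpha_i<\beta_j]$ with at most $n$ rows and $n$ columns. Replace the values by their ranks, written with $k$ bits, and split the ones of the matrix according to the first bit at which the two ranks differ. Each of the $k$ parts consists of all-ones rectangles with disjoint rows and disjoint columns. The max-norm is therefore at most $k$.

Let $\zeta$ be a standard exponential variable. For $\alpha_i\ge0$ and $\beta_j>0$, the matrix $e^{-\alpha_i\beta_j}=\mathbb P(\alpha_i<\zeta/\beta_j)$ is an average of comparison matrices. Its max-norm is also at most $k$.

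Now sort the $z_i$, and split the pairs $i<j$ according to the first bit at which $i$ and $j$ differ. Each of these at most $k$ parts consists of rectangles $I\times J$ with disjoint rows and disjoint columns, where $I$ precedes $J$. On such a rectangle, choose $z^*$ with $z_i\le z^*\le z_j$ for all $i\in I$ and $j\in J$. Then
$$K_{ij}=e^{-[w_i(z^*-z_i)]\,w_j}\cdot e^{-w_i\,[w_j(z_j-z^*)]},$$
so the rectangle has max-norm at most $k^2$. Adding all parts, their transposes and the diagonal gives $\|K\|_{\max}\le2k^3+1$. ∎

**Lemma 9 (Surrogate scores).** *For every embedding and every $\tau$, there is a matrix $S$ with $\|S\|_{\max}\le B$ such that, for all $i\ne j$ and $y\in\{\pm1\}$,*
$$\ell(yS_{ij})\le\ell\Big(y\,\frac{\tau-d_{ij}}\gamma\Big)+\frac{1+2/\gamma}T.$$

*Proof.* Let $\nu$ be the variable $\log(Z^2/\zeta^2)$ minus its mean, with $\zeta$ a standard exponential variable independent of $Z$. We have $\mathbb Ee^{|\nu|/4}<\infty$. By Eq. (2), for each $\theta\in\mathbb R$ there is $c_\theta>0$ such that, for $i\neq j$,
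$$\mathbb P\big(u(d_{ij})+\nu>\theta\big)=1-\mathbb E_\omega\exp\Big(-c_\theta\frac{|\langle\omega,p_i-p_j\rangle|}{\sqrt{h_ih_j}}\Big).$$
By lemma 8, the right-hand side is a matrix of max-norm $\lesssim\log^3(2n)$.

Set $\varepsilon=1/T$ and $H=1+\gamma\log T$. Choose $H'=H+O(\log T)$ such that $\mathbb E(|\nu|-(H'-H))_+\le\varepsilon$. Define
$$f(v):=\mathbb E\,\mathrm{clip}_{[-H',H']}(v+\nu)=-H'+\int_{-H'}^{H'}\mathbb P(v+\nu>\theta)\,d\theta.$$
Off the diagonal, $f(u(d_{ij})-\tau)$ thus agrees with a matrix of max-norm $\lesssim H'\log^3(2n)$.

For $v\le H$, we have $f(v)\ge v-\mathbb E(v+\nu-H')_+\ge v-\varepsilon$. Symmetrically, $f(v)\le v+\varepsilon$ for $v\ge-H$. Since $f$ is non-decreasing, it follows that for all $v$,
$$\min\{v,H\}-\varepsilon\le f(v)\le\max\{v,-H\}+\varepsilon.\tag{6}$$

Next, let $\tilde\delta_{ij}:=\log(1+(1-\varepsilon)e^{-2d_{ij}})$, which lies in $[\delta(d_{ij})-\varepsilon,\ \delta(d_{ij})]$. By lemma 15, each matrix $(e^{-2kd_{ij}})$ has max-norm $1$. Expanding the logarithm gives
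$$\|\tilde\delta\|_{\max}\le\sum_{k\ge1}\frac{(1-\varepsilon)^k}k=\log T.$$

There is therefore a matrix $S$ with $\gamma S_{ij}=\tilde\delta_{ij}-f(u(d_{ij})-\tau)$ for $i\ne j$, and
$$\|S\|_{\max}\lesssim(1+1/\gamma)\log^3(2n)\log T.$$
This is at most $B$ when $C$ is large enough. By Eqs. (3) and (6), for both values of $y$,
$$\gamma\,yS_{ij}\ge\min\{y(\tau-d_{ij}),\ H-1\}-2\varepsilon.$$
The claim follows, because $\ell$ is non-negative, non-increasing and $1$-Lipschitz, and $\ell((H-1)/\gamma)=\ell(\log T)\le1/T$. ∎

**Lemma 10 (Adaptive regret on the max-norm ball).** *For every $S$ with $\|S\|_{\max}\le B$, Algorithm 1 satisfies*
$$\sum_{t=1}^T\big(\ell(y_ts_t)-\ell(y_tS_{i_tj_t})\big)\le5B\sum_{i=1}^n\sqrt{T_i}.$$

*Proof.* Write $X=V^\top V$, where $V$ has unit columns. Then $\operatorname{tr}(\Lambda^{1/2}X\Lambda^{1/2})^{1/2}$ is the nuclear norm of $V\Lambda^{1/2}$. Increasing $\sqrt{\lambda_a}$ by some amount increases this norm by at most the same amount. Hence $\Psi_\Lambda(X)$ is non-decreasing in each $\lambda_a$, and in particular non-negative.

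Fix $a\ne b$ and let $\eta=\lambda_a^{-1/2}+\lambda_b^{-1/2}$. We claim that
$$X\mapsto\Psi_\Lambda(X)-\frac{X_{ab}^2}{4\eta}\quad\text{is convex on }\mathcal X.\tag{7}$$
By continuity, it suffices to check second derivatives at a positive definite $X\in\mathcal X$, in a symmetric direction $\dot X$. Let $Y=\Lambda^{1/2}X\Lambda^{1/2}$ and $\dot Y=\Lambda^{1/2}\dot X\Lambda^{1/2}$. Let $(f_k)$ be an orthonormal eigenbasis of $Y$, with eigenvalues $\mu_k^2$, $\mu_k>0$.

The first derivative of $\operatorname{tr}Y^{1/2}$ is $\frac12\operatorname{tr}(Y^{-1/2}\dot Y)$. In the basis $(f_k)$, the derivative of $Y^{1/2}$ has entries $f_k^\top\dot Yf_l/(\mu_k+\mu_l)$. So the second derivative of $\Psi_\Lambda$ is
$$\ddot\Psi=\frac12\sum_{k,l}\frac{(f_k^\top\dot Yf_l)^2}{\mu_k\mu_l(\mu_k+\mu_l)}.$$
Expanding $\dot Y_{ab}$ in the same basis and applying the Cauchy–Schwarz inequality,
$$\dot Y_{ab}^2\le2\ddot\Psi\sum_{k,l}(f_k)_a^2(f_l)_b^2(\mu_k^2\mu_l+\mu_k\mu_l^2)=2\ddot\Psi\big(Y_{aa}(Y^{1/2})_{bb}+(Y^{1/2})_{aa}Y_{bb}\big).$$
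Now $Y_{aa}=\lambda_a$ and $(Y^{1/2})_{aa}\le\sqrt{\lambda_a}$, and likewise for $b$. Also, $\dot Y_{ab}^2=\lambda_a\lambda_b\dot X_{ab}^2$. Thus $\dot X_{ab}^2\le2\eta\ddot\Psi$, which proves (7).

Let $F_t$ be the objective minimized at round $t$, and let $\eta_t$ be the value of $\eta$ for $(a_t,b_t)$ at that round. Set $F_{T+1}(X):=F_T(X)+g_TX_{a_Tb_T}$. By (7) and the minimality of $X^t$,
$$F_t(X)\ge F_t(X^t)+\frac{(X_{a_tb_t}-X^t_{a_tb_t})^2}{4\eta_t}\qquad\text{for all }X\in\mathcal X.\tag{8}$$
The monotonicity of $\Psi_\Lambda$ gives $F_{t+1}(X)\ge F_t(X)+g_tX_{a_tb_t}$. Together with Eq. (8) and $|g_t|\le1$, this yields
$$\min F_{t+1}\ge\min F_t+g_tX^t_{a_tb_t}-\eta_t.$$
We sum over $t$ and use $\min F_1\ge0$. For every $X^*\in\mathcal X$, with $\Lambda$ at its final value,
$$\sum_tg_t\big(X^t_{a_tb_t}-X^*_{a_tb_t}\big)\le\Psi_\Lambda(X^*)+\sum_t\eta_t.\tag{9}$$

Let $N_a$ be the number of rounds that use the index $a\in[2n]$. Then $\sum_t\eta_t\le2\sum_a\sqrt{N_a}$.

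Factor $S/B$ with vectors of norm at most $1$, and extend them to unit vectors using new orthogonal coordinates. Replace the vectors of unused indices by unit vectors orthogonal to all the others. The Gram matrix $X^*$ of the result satisfies $BX^*_{a_tb_t}=S_{i_tj_t}$ for all $t$. The unused indices cancel in $\Psi_\Lambda(X^*)$, so
$$\Psi_\Lambda(X^*)\le\sum_{a:N_a\ge1}\sqrt{1+N_a}\le\sqrt2\sum_a\sqrt{N_a}.$$
By convexity of $\ell$, the regret is at most $B$ times the left-hand side of Eq. (9). Finally, $\sqrt{N_i}+\sqrt{N_{n+i}}\le\sqrt{2T_i}$ and $(2+\sqrt2)\sqrt2<5$. ∎

Lemmas 9 and 10 bound the regret of Theorem 3 by $5B\sum_i\sqrt{T_i}+1+2/\gamma\lesssim B\sum_i\sqrt{T_i}$.

As for the running time, $\operatorname{tr}Y^{1/2}$ is the maximum of $\operatorname{tr}Q$ over symmetric $Q$ with $\begin{pmatrix}Y&Q\\Q&I\end{pmatrix}\succeq0$. Step 2 is thus a semidefinite program with a bounded, strictly feasible domain. Solving it to accuracy $T^{-2}$ takes polynomial time. By Eq. (8), this moves each score by $O(B/T)$ from the one given by the exact minimizer of the same objective, which adds $O(B)$ to the regret. ∎

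**Remark.** Consider the hinge loss, with $n\ge\Delta^2$ and $T\ge n(1+\Delta^2)$, where $\Delta=1/\gamma$. The boxes of appendix A give $N\asymp n(1+\Delta^2)$ pairs, with $N\le T$, on which all scores in $\{\pm1\}^N$ are realized. Indeed, one can use the radial box if $\Delta<6$, and the angular box with $k=\lfloor\Delta^2/36\rfloor$ otherwise. Present these pairs in turn, with independent uniform labels. Any learner pays at least $T$ in expectation, while the best embedding pays at most $T-\Omega(\sqrt{NT})$ in expectation. The worst-case regret is therefore $\Omega((1+\Delta)\sqrt{nT})$.

## D Proof of Theorem 4

By homogeneity, we may center the ball at $I$. Let $t_0=\sqrt{2R\gamma}\le R$ and
$$k=\min\{D-1,\ \lfloor n/2\rfloor,\ \lfloor e^{R-t_0}\rfloor\}.$$
Map each entity $j\le k$ to $Q_j=\exp(-Re_je_j^\top)$. Map each other entity to $P=\exp(R\theta\theta^\top)$, for a unit vector $\theta$ of its own. All these matrices are at distance $R$ from $I$, and $\theta_1,\dots,\theta_k$ can be chosen freely in $[0,k^{-1/2}]$.

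With $\alpha=e^R-1$, we have
$$Q_j^{-1}P=(I+\alpha e_je_j^\top)(I+\alpha\theta\theta^\top).$$
This map preserves a plane containing $e_j$ and $\theta$, and is the identity on its orthogonal complement. On the plane, it has determinant $e^{2R}$ and trace $2e^R+\alpha^2\theta_j^2$. Write its two eigenvalues there as $e^{R\pm t}$, with $t\ge 0$. Since $\alpha^2=4e^R\sinh^2(R/2)$, we obtain
$$\sinh(t/2)=\theta_j\sinh(R/2),\qquad d(P,Q_j)=\sqrt{2R^2+2t^2}.$$

We have $\sinh(R/2)/\sinh(t_0/2)\ge e^{(R-t_0)/2}\ge\sqrt k$. Hence $t$ takes every value of $[0,t_0]$ as $\theta_j$ varies. The distance then covers the interval $[\sqrt2R,\sqrt{2R^2+4R\gamma}]$, whose length is at least $\gamma$ because $\gamma\le R$.

The embeddings thus contain a box of side $\gamma$ and dimension $k(n-k)\gtrsim n\min\{\bar D,e^{R-t_0}\}$. The second part of lemma 7 concludes. ∎

## E Useful lemmas

Let $\mathcal N_p(\mathcal A,s)$ be the covering number of $\mathcal A$ at radius $s$ in $\|\cdot\|_p$. The first lemma gathers symmetrization, the Sudakov–Fernique comparison, the bounds of Sudakov and Dudley, and a consequence of Gaussian concentration (see Vershynin, 2018).

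**Lemma 11 (Gaussian complexity).**

(a) *If $\mathcal L\subset[0,1]^m$ is the set of loss vectors on the sample, then $\mathbb E\sup_x(L(x)-\hat L(x))\le\sqrt{2\pi}\,\mathbb E\,G(\mathcal L)$.*

(b) *(Contraction.) If $\mathcal A\subset\mathbb R^M$ and $\Phi:\mathcal A\to\mathbb R^{m}$ is $K$-Lipschitz for $|\cdot|$, then $m\,G(\Phi(\mathcal A))\le KM\,G(\mathcal A)$.*

(c) *(Sudakov, Dudley.) For bounded $\mathcal A\subset\mathbb R^M$,*
$$\sup_{s>0}s\sqrt{\log\mathcal N_2(\mathcal A,s)}\lesssim\sqrt M\,G(\mathcal A)\lesssim\int_0^\infty\sqrt{\log\mathcal N_2(\mathcal A,s)}\,ds.$$

(d) *For $\mathcal A_1,\dots,\mathcal A_N\subset[0,1]^m$, we have $G(\bigcup_k\mathcal A_k)\le\max_kG(\mathcal A_k)+\sqrt{2\log N/m}$.*

**Lemma 12 (Warren, 1968; Haussler, 1995).**

(a) *If $P_1,\dots,P_M$ are polynomials of degree at most $5$ in $k$ real variables, the sets $\{t:P_t(z)>0\}$, $z\in\mathbb R^k$, form a family of VC dimension $\lesssim k$.*

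(b) *If $\mathcal A\subset[0,H]^M$ has pseudo-dimension at most $V$, with $V\ge1$, then $\mathcal N_1(\mathcal A,s)\le e(V+1)(2eH/s)^V$ for $0<s\le H$. Consequently, $\log\mathcal N_p(\mathcal A,s)\lesssim V\log(2H/s)$ for $p\in\{2,4\}$.*

We apply (b) after translating or clipping coordinates. Neither operation increases the pseudo-dimension.

**Lemma 13 (Agnostic classification).** *For every learner that outputs a randomized binary classifier on $V$ instances from $m$ labeled examples, there is a distribution on which its expected error exceeds the Bayes error by $\Omega(\min\{1,\sqrt{V/m}\})$.*

*Proof.* This is Assouad's classical argument. Draw the instance uniformly, and give it the label $1$ with probability $1/2\pm\eta$, where $\eta\le1/4$ and the $V$ signs are independent and uniform. The two laws of the sample obtained by flipping one sign have Kullback–Leibler divergence $O(m\eta^2/V)$. For $\eta=c\min\{1,\sqrt{V/m}\}$ with $c$ small, Pinsker's inequality bounds their total variation distance by $1/2$. Each sign is then mispredicted with probability at least $1/4$, and the average excess error is at least $\eta/2$. ∎

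**Lemma 14 (Max-norm).** *The max-norm is a norm. It is invariant under transposition and under permutations of rows and columns, and it is submultiplicative under entrywise products. A matrix supported on rectangles with disjoint rows and disjoint columns has the largest of their max-norms. A positive semidefinite matrix with unit diagonal has max-norm $1$.*

These properties follow by taking direct sums and tensor products of factorizations.

**Lemma 15 (Faraut & Harzallah, 1974).** *The distance of a real hyperbolic space is a kernel of negative type. Equivalently, for any points and any $s>0$, the matrix $(e^{-sd_{ij}})$ is positive semidefinite.*
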